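# Filtering Undesirable Flows without Bottlenecks: The Price of Nearly Full Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bad Flow Filtering asks for a cheapest set of undesirable flows whose removal lets the desirable flows reach their maximum throughput. The known approximation requires every desirable flow to have a bottleneck. We ask what is possible in an arbitrary network if an $\varepsilon$ fraction of the throughput may be given up. Suppose that every edge used by a desirable flow carries at most $\omega$ desirable and $b$ undesirable flows. We give a polynomial local ratio algorithm that restores a $1-\varepsilon$ fraction of the throughput for at most $\rho$ times the optimal cost of restoring all of it. Here $\rho=b$ for $\omega=1$, $\rho=b\lceil1/\varepsilon\rceil$ for $\omega=2$, and $\rho=b(1+(\omega-1)/\varepsilon)$ for $\omega\ge3$. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, this ratio is exactly optimal for all fixed $b$, $\omega$ and $0<\varepsilon<1/2$. With the Unique Games Conjecture in place of that hypothesis, it is optimal within a factor of 8.

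**Keywords:** flow, filter, bicriteria approximation, local ratio, small-set expansion, unique games

## 1 Introduction

During a denial of service attack, undesirable (*bad*) flows occupy capacity that desirable (*good*) flows need. Filtering a bad flow takes effort, so the operator has to choose. Polevoy, Trajanovski, Grosso and de Laat [12] formalized this choice as Bad Flow Filtering (BFF): find a cheapest set of bad flows whose removal yields the same good throughput as removing them all.

They gave a $b(k+1)$-approximation, where a good flow meets at most $k$ other good flows and at most $b$ bad flows on any one edge. Their algorithm needs a bottleneck assumption, which implies that a good flow and all the good flows it meets pass through a common edge. Some assumption is necessary.

*Example 1.* Take a path with edges $e_0,\dots,e_{2r}$ and good flows $g_1,\dots,g_{2r}$, where $g_i$ uses $e_{i-1}$ and $e_i$. The odd edges and the two end edges have capacity 1, and the others have capacity 2. Every even edge carries one bad flow of value 1.

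The throughput is $r-1$, and the odd edges prevent it from ever exceeding $r$. Filtering any one of the $r+1$ bad flows, say the one on $e_{2j}$, raises it to $r$: give value 1 to $g_2,g_4,\dots,g_{2j}$ and to $g_{2j+1},g_{2j+3},\dots,g_{2r-1}$. With one such chain per element and one bad flow per set, we obtain Set Cover. Hence BFF has no constant approximation even for $b=1$ and $k=2$, unless P = NP [4].

The hard decisions in this example concern only a $1/r$ fraction of the throughput. This raises our question: *can the bottleneck assumption be dropped if we give up a small fraction of the throughput, and what is then the best possible ratio?*

It can be dropped. The ratio is governed by the largest number $\omega\le k+1$ of good flows on one edge, and equals

$$
\rho=\rho(b,\omega,\varepsilon)\triangleq
\begin{cases}
b & \text{if }\omega=1,\\
b\lceil 1/\varepsilon\rceil & \text{if }\omega=2,\\
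b\left(1+\dfrac{\omega-1}{\varepsilon}\right) & \text{if }\omega\ge3.
\end{cases}
\tag{1}
$$

Thus the price is a staircase in $1/\varepsilon$ when good flows meet only in pairs, and it is linear once three of them can share an edge.

Section 2 gives the model. Section 3 proves that for $\varepsilon<1/2$ no smaller ratio is achievable, assuming the Small-Set Expansion Hypothesis and P ≠ NP. It also rules out the ratio $\rho/8$ under the weaker Unique Games Conjecture. Section 4 achieves $\rho$ unconditionally, in every network and for every $0<\varepsilon<1$. Section 5 lists what remains open.

### 1.1 Related Work

Besides their algorithm, the authors of [12] prove that BFF is as hard as depth-3 Minimum Monotone Satisfying Assignment when $k$ is unbounded. Their later paper [13] considers deleting edges. We know of no earlier guarantee in terms of $b$ and $k$ for BFF without bottlenecks, and of no study of its tradeoff between cost and throughput. Ratios that depend on the number of variables per constraint are familiar from capacitated covering [3]. A bicriteria tradeoff in a similar spirit is known for project scheduling [16].

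Our algorithm uses the local ratio technique [2]; the contribution is its two weight functions. For lower bounds, the hardness of hypergraph vertex cover [7] gives the factor $b$ for full restoration under the Unique Games Conjecture. Turning distributions over local solutions into reductions is an established method, see [8].

Our reduction from unique games uses the subcube test of Bansal and Khot [1], as developed by Svensson [17]. Lemma 3 is a variant of a result of Manurangsi [9, Lemma 4], which builds on Raghavendra, Steurer and Tulsiani [15]. The statement in [9] concerns hyperedges that miss half of the vertices, while we need any constant fraction. We therefore give a full proof, using the idea of steering a martingale from Eldan, Wigderson and Wu [5].

## 2 Model

We follow [12]. A network is a directed graph with edge capacities $c(e)$. Every flow $f$ has a fixed nonempty path $P(f)$. The flows are divided into good ones, $GF$, and bad ones, $BF$. A bad flow has a value $v(f)$ and a weight $w(f)$, and the bad flows together respect the capacities. All the numbers are nonnegative rationals. Let $GF(e)$ be the set of good flows through $e$.

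Filtering $S\subseteq BF$ leaves the capacities

$$c_S(e)\triangleq c(e)-\sum_{f\in BF\setminus S:\ e\in P(f)}v(f)$$

and allows the throughput

$$T(S)\triangleq\max\Big\{\sum_{g\in GF}x_g:\ x\ge0,\ \sum_{g\in GF(e)}x_g\le c_S(e)\ \text{ for all }e\Big\}.\tag{2}$$

Write $T\triangleq T(BF)$. We assume $T>0$, since otherwise nothing needs filtering. The *loss* of $S$ is $1-T(S)/T$.

**Definition 1.** A set $S$ is *feasible* if $T(S)=T$. BFF asks for a feasible set of minimum weight, and we denote this weight by $\mathrm{OPT}$.

**Definition 2.** An *$(\alpha,\varepsilon)$-approximation* is a polynomial algorithm that returns a set of loss at most $\varepsilon$ and weight at most $\alpha\cdot\mathrm{OPT}$.

**Definition 3.** An instance has *parameters* $b,\omega\ge1$ if every edge used by a good flow carries at most $b$ bad flows and at most $\omega$ good flows.

If every good flow intersects at most $k$ others, we can take $\omega=k+1$, and then $\rho\le b(1+k/\varepsilon)$.

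To describe an instance, it suffices to list edges and the flows that use them. Draw the listed edges as disjoint arcs in a fixed order, and route each flow through its arcs, adding private connecting paths of ample capacity. This changes neither (2) nor the parameters.

### 2.1 Local Ratio Approximation

Call a nonzero function $w_1\colon BF\to\mathbb R_+$ *$\alpha$-effective* if $w_1(BF)\le\alpha\, w_1(S^*)$ for every feasible $S^*$. We use the local ratio principle [2] in the following form.

**Observation 1.** *Let $w=w'+\sum_j\lambda_jw_j$, where $w'\ge0$, $\lambda_j\ge0$ and every $w_j$ is $\alpha$-effective. If $w'(S)=0$, then $w(S)\le\alpha\cdot\mathrm{OPT}$.*

*Proof.* For an optimal $S^*$, we have $w(S)\le\sum_j\lambda_jw_j(BF)\le\alpha\sum_j\lambda_jw_j(S^*)\le\alpha\, w(S^*)$. ∎

### 2.2 Complexity Assumptions

In a regular graph, the *expansion* of a vertex set $W$ is the probability that a random neighbor of a random vertex of $W$ lies outside $W$. The *density* of a set is its measure under the uniform distribution.

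**Small-Set Expansion Hypothesis (SSEH) [14].** For every $\eta>0$ there is $\beta\in(0,\eta]$ such that it is NP-hard to distinguish the following cases for a regular graph.

- YES: some set of density $\beta$ has expansion at most $\eta$.
- NO: every set of density $\beta$ has expansion at least $1-\eta$.

As usual, $\beta$ times the number of vertices is an integer. Requiring $\beta\le\eta$ loses nothing, since otherwise a random set shows that there are no large NO instances.

A *unique game* is a regular bipartite graph with sides $Q,U$ and a permutation $\psi_{qu}$ of $[L]$ on each edge. A labeling $\Lambda$ satisfies the edge $qu$ if $\Lambda(u)=\psi_{qu}(\Lambda(q))$.

**Unique Games Conjecture (UGC) [6].** For every $\eta>0$ there is $L$ such that it is NP-hard to distinguish games where a $1-\eta$ fraction of the edges can be satisfied (YES) from games where at most an $\eta$ fraction can (NO).

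SSEH implies UGC [14]. A proof of UGC was announced in 2026 [11], but we keep it as an explicit assumption.

For the reduction from unique games only, we need the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell and Oleszkiewicz [10]. We use the form in [9, Theorem 11 and footnote 6]; see also [17, Theorem 4.1]. The only other fact we need about influences is that the degree-$d_0$ influences of a Boolean function sum to at most $d_0$.

**Theorem 1 ([10]).** *For every $t\in\mathbb N$ and $\delta\in(0,1)$ there are $n_0,d_0\in\mathbb N$ and $\tau\in(0,1)$ with the following property. Let $f_1,\dots,f_{n_0}\colon[t]^L\to\{0,1\}$ have means at least $\delta$, and let no coordinate have degree-$d_0$ influence above $\tau$ on two of them. Choose $y\in[t]^L$ uniformly, and put each coordinate in $I$ independently with probability $\delta$. Then, with probability at least $1-\delta$, some $f_j$ equals 1 at a point that agrees with $y$ outside $I$.*

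## 3 Hardness

Throughout this section, $b$, $\omega$ and $\varepsilon$ are fixed constants.

**Theorem 2.** *Assume SSEH and P ≠ NP. Let $0<\varepsilon<1$, and if $\omega\ge3$, let $\varepsilon<1-1/(\omega-1)$. Then BFF with parameters $b,\omega$ has no $(\alpha,\varepsilon)$-approximation for any constant $\alpha<\rho$.*

In particular, the theorem covers every $\omega$ when $\varepsilon<1/2$.

**Theorem 3.** *Assume UGC and P ≠ NP, and let $0<\varepsilon\le1/2$. Then BFF with parameters $b,\omega$ has no $(\rho/8,\varepsilon)$-approximation.*

We first generalize the chain of Example 1. We then connect many copies of it according to a hypergraph, and finally construct hard hypergraphs.

A *gadget* consists of good flows, $r$ *fixed edges* of capacity 1, and further edges called *switches*. Every good flow uses one fixed edge and one switch, so the throughput is at most $r$. A switch $e$ that is *off* has a capacity $c_0(e)$, and a switch that is *on* imposes no constraint.

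Call a rational $\sigma\in(0,1]$ *admissible* if one of the following holds:

- $\sigma=1$;
- $\omega\ge2$ and $1/\sigma$ is an integer;
- $\omega\ge3$ and $\sigma\le1-1/(\omega-1)$.

**Lemma 1.** *Let $\sigma$ be admissible and $p\triangleq\sigma/(\sigma+\omega-1)$. There is a gadget with at most $\omega$ flows per edge such that:*

1. *with all the switches off, the throughput is at most $(1-\sigma)r$;*
2. *there is a random set $J$ of switches, with rational probabilities, that contains each switch with probability $p$, and turning $J$ on always allows throughput $r$.*

*Proof.* Write $\sigma=j/r$ in lowest terms. Cut the segment $[0,r-j]$ in two ways: into $r$ *short* intervals of length $1-\sigma$, and into $r-j$ *unit* intervals. Each short interval is a fixed edge, and each unit interval is a switch with $c_0=1$.

Whenever a short and a unit interval overlap in positive length, create a good flow $g$ through these two edges, and let $z_g$ be that length. Then add flows to every fixed edge until it carries exactly $\omega$. Each added flow has $z_g=0$ and a private switch with $c_0=0$. The capacities $c_0$ sum to $r-j$, which proves the first property.

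We check the number of flows per edge. For $\sigma=1$ there are no overlaps. Otherwise, a short interval has at most $2\le\omega$ overlaps, and for unit intervals there are two cases.

- If $\sigma=1/r$, the $i$th short interval contains the integer $i-1$. No short interval lies in the interior of a unit interval, so the latter has at most 2 overlaps.
- If $1-\sigma\ge1/(\omega-1)$, the interior of a unit interval cannot contain $\omega-1$ short intervals, so it has at most $\omega$ overlaps.

Next, give each edge a distribution of values $x_g\in\{0,1\}$ for its own flows. A switch is on with probability $p$, and then all its flows get 1. If it is off and private, its flow gets 0. If it is off and is a unit interval, exactly one flow gets 1, with $g$ chosen with probability $z_g$. In all cases,

$$\Pr[x_g=1]=p+(1-p)z_g.$$

Over the flows of a fixed edge, these numbers sum to $\omega p+(1-p)(1-\sigma)=1$. Let the fixed edge give value 1 to exactly one flow, with these probabilities.

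View the edges of the gadget as nodes and the flows as links between them. This graph is a forest: going from left to right, each overlap involves an interval not seen before, and the private switches are leaves. The two ends of each link agree on the distribution of its value. We can therefore sample each tree from a root, conditioning every node on the link to its parent, and every node retains its prescribed distribution.

Let $J$ be the set of switches that are on. The sampled values respect all the constraints and saturate every fixed edge. ∎

A *hypergraph* $(X,H)$ will have a probability distribution $w$ on its list $H$ of hyperedges. A set $S\subseteq H$ *frees* $x\in X$ if every hyperedge containing $x$ is in $S$.

In a *$t$-hypergraph*, every permutation $\pi$ of $[t]$ also defines a bijection $x\mapsto\pi x$ of $X$. Call $S$ *$d$-selecting* if for every $x\in X$ there is $i\in[t]$ such that $S$ frees $\pi x$ whenever $\pi(i)\le d$.

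**Lemma 2.** *For every admissible $\sigma$ there are integers $t,d$ with $t/d=b(1+(\omega-1)/\sigma)$ and the following property. A $t$-hypergraph can be transformed in polynomial time into a BFF instance with parameters $b,\omega$, bad flows $H$ and weights $w$, such that:*

1. *every $d$-selecting set is feasible;*
2. *every $S$ has loss at least $\sigma\cdot\Pr_{x\in X}[S\text{ frees none of the points }\pi x]$.*

*Proof.* Take the gadget of Lemma 1, and write the distribution of $J$ as the uniform distribution on a list $J_1,\dots,J_{t_0}$. Put $d=pt_0$ and $t=bt_0$, and identify $[t]$ with $[t_0]\times[b]$. For each switch $e$ and each $l\in[b]$, fix a permutation $\pi_{e,l}$ that maps the $d$ indices $\{(i,l):e\in J_i\}$ onto $[d]$.

Every hyperedge is a bad flow of value $\omega$. For each $x\in X$, create a copy of the gadget. In this copy, replace the switch $e$ by one edge for every tuple $(h_1,\dots,h_b)\in H^b$ that satisfies $\pi_{e,l}x\in h_l$ for all $l$. This edge carries the good flows of $e$ and the bad flows $h_1,\dots,h_b$, and its capacity is $c_0(e)+\omega|\{h_1,\dots,h_b\}|$.

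If none of its bad flows is filtered, such an edge leaves capacity $c_0(e)$. Otherwise it leaves at least $\omega$, which does not constrain its at most $\omega$ good flows of value at most 1. Hence $e$ behaves as on exactly when every tuple contains a filtered flow. This happens exactly when $S$ frees $\pi_{e,l}x$ for some $l$. In particular, $T=r|X|$.

Let $S$ be $d$-selecting, and let $(i,l)$ be the index it provides for $x$. Then $S$ frees $\pi_{e,l}x$ for all $e\in J_i$, so copy $x$ reaches throughput $r$. This proves the first claim. If $S$ frees no $\pi x$, then all the switches of copy $x$ are off, and the copy loses at least $\sigma r$. This proves the second. ∎

Call a hypergraph *$\delta$-dispersing* if for every vertex set of density above $\delta$, the hyperedges disjoint from it have total weight at most $\delta$.

**Lemma 3.** *Assume SSEH. For every $\delta\in(0,1/10]$, it is NP-hard to distinguish the following cases for a hypergraph.*

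- *YES: under some 2-coloring of the vertices, the non-monochromatic hyperedges weigh at most $\delta$, and the monochromatic hyperedges of each color weigh at most $4/5$.*
- *NO: the hypergraph is $\delta$-dispersing.*

*Proof.* We choose the constants in the following order.

1. Take an integer $D$ with $(1-\delta/2)^D\le\delta/2$, and $\lambda\ge1$ with $2e^{-\lambda\delta/2}\le\delta/2$.
2. Take a rational $\gamma>0$ with $(4+2D)\gamma\le\delta/2$. Put $\tau=\gamma/(4\lambda)$ and $K=4/(\gamma\tau^2)$.
3. Take $\eta\le\gamma$ so small that $8D\eta\le\delta/2$ and $\exp(8e^\lambda\zeta)\le2$, where $\zeta\triangleq32K^2\eta/\tau$.

Let $\Gamma$ be an instance from SSEH for this $\eta$, with vertex set $V$ and density $\beta\le\eta$. We may assume $\beta|V|\ge2$. Put $R=\lceil1/\beta\rceil$ and $m=\lceil\gamma/\beta\rceil$, so that $R\beta\le2$ and $m\beta\le2\gamma$.

The vertex set of the hypergraph is $V^{R+m}$. A hyperedge is sampled as follows.

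1. For each $i\in[R]$, draw a uniform *candidate* from $V$. With probability $\gamma$, draw a second, independent candidate for $i$.
2. Perform $D$ independent rounds. In each round, draw a random neighbor of every candidate, and draw $m$ uniform *fresh* vertices.
3. For every round and every choice of one candidate per index, take that round's neighbors of the chosen candidates together with its fresh vertices. Put all the orderings of these $R+m$ vertices in the hyperedge.

The number of random choices is constant, so all the outcomes can be listed in polynomial time.

*The YES case.* Let $W$ have density $\beta$ and expansion at most $\eta$. Color a tuple by whether it has a coordinate in $W$. Consider three events.

- An index has two candidates, at least one of them in $W$. This has probability at most $2R\gamma\beta\le4\gamma$.
- A candidate and a neighbor drawn for it lie on different sides of $W$. This has probability at most $2RD\cdot2\eta\beta\le8D\eta$.
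- A fresh vertex lies in $W$. This has probability at most $Dm\beta\le2D\gamma$.

Their total probability is at most $\delta$. If none occurs, the hyperedge is monochromatic, and its color records whether some first candidate lies in $W$. Since $\beta\le1/10$, the probability $(1-\beta)^R$ that none does is between $0.3$ and $1/e$. Each color therefore has weight at most $0.7+\delta\le4/5$.

*The NO case.* For a function $\phi$ on $V$, let $\Gamma\phi(a)$ be its average over the neighbors of $a$. We first show that

$$|\phi|\le1\ \text{ and }\ \mathbb E\phi^2\le\beta/\gamma\quad\Longrightarrow\quad\Pr_a\big[|\Gamma\phi(a)|>\tau\big]\le\zeta\beta.\tag{3}$$

Let $A=\{|\Gamma\phi|>\tau\}$ and $B=\{|\phi|>\tau/2\}$. Since $\mathbb E(\Gamma\phi)^2\le\mathbb E\phi^2$, both sets have density at most $K\beta$. Split each into at most $4K$ pieces of size at most $\lfloor\beta|V|/2\rfloor$.

Any two pieces lie in a common set of density $\beta$, and a random edge lies inside such a set with probability at most $\eta\beta$. So a random edge goes from $A$ to $B$ with probability at most $16K^2\eta\beta$. On the other hand, a random neighbor of any vertex of $A$ is in $B$ with probability at least $\tau/2$. This proves (3).

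Now let $F\subseteq V^{R+m}$ have density above $\delta$. Hyperedges are closed under reordering coordinates, so we may assume that $F$ is too. For $0\le i\le R$, let $M(a_1,\dots,a_i)$ be the probability that random neighbors of $a_1,\dots,a_i$, followed by $R+m-i$ uniform vertices, form a tuple in $F$.

Reveal the candidates index by index, and choose $a_i$ as a candidate that maximizes $M_i\triangleq M(a_1,\dots,a_i)$. We have $M_0>\delta$, and we shall show that $M_R$ is rarely much smaller.

Fix $a_1,\dots,a_{i-1}$. The probability of landing in $F$, as a function of the remaining coordinates $z_i,\dots,z_{R+m}$, is a symmetric function $f$ with values in $[0,1]$. Let $\phi(z)=\mathbb E[f\mid z_i=z]-\mathbb Ef$. The functions $\phi(z_i),\dots,\phi(z_{R+m})$ are projections of $f$ onto mutually orthogonal subspaces. Therefore $\mathbb E\phi^2\le1/m\le\beta/\gamma$, and (3) applies.

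Choosing a candidate $a$ changes $M$ by $\Gamma\phi(a)$. Let $\Delta,\Delta'$ be independent copies of $\Gamma\phi(a)$ for a uniform $a$; they have mean zero. The increment $Z=M_i-M_{i-1}$ equals $\max(\Delta,\Delta')$ with probability $\gamma$, and $\Delta$ otherwise. Hence

$$\mathbb EZ=\tfrac\gamma2\,\mathbb E|\Delta-\Delta'|\ge\tfrac\gamma2\,\mathbb E|\Delta|,\qquad \mathbb E|Z|\le2\,\mathbb E|\Delta|,\qquad\Pr[|Z|>\tau]\le2\zeta\beta.$$

We have $|Z|\le1$ and $\lambda\tau=\gamma/4$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we get

$$e^{-\lambda Z}\le1-\lambda Z+\tfrac{\lambda\gamma}{4}|Z|+2e^\lambda\,\mathbf 1[|Z|>\tau].$$

The two middle terms together have nonpositive expectation, so $\mathbb Ee^{-\lambda Z}\le1+4e^\lambda\zeta\beta$. This holds for every history, and therefore

$$\mathbb Ee^{-\lambda(M_R-M_0)}\le\exp(8e^\lambda\zeta)\le2.$$

By Markov's inequality, $\Pr[M_R\le\delta/2]\le2e^{-\lambda\delta/2}\le\delta/2$. Given the candidates, each round independently turns our choice into a tuple of $F$ with probability $M_R$. The hyperedge thus misses $F$ with probability at most $\delta/2+(1-\delta/2)^D\le\delta$. ∎

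We can now prove the two theorems.

*Proof of Theorem 2.* Choose an admissible $\sigma>\varepsilon$ with $b(1+(\omega-1)/\sigma)>\alpha$. For $\omega=1$ take $\sigma=1$. For $\omega=2$ take $\sigma=1/(\lceil1/\varepsilon\rceil-1)$. For $\omega\ge3$ take a rational slightly above $\varepsilon$. Lemma 2 provides $t,d$ with $\alpha d/t<1$.

Let $n$ be a large constant, and then let $\delta$ be a small one. Take a hypergraph $(X_0,H_0)$ from Lemma 3, and put $X=(X_0^n)^t$. A hyperedge of $X$ is the Cartesian product of $nt$ independent hyperedges of $H_0$. A permutation $\pi$ moves the $i$th of the $t$ blocks to position $\pi(i)$. Apply Lemma 2 to this $t$-hypergraph.

In the YES case, each block of a point has a color in $\{0,1\}^n$, which we read as an integer. The same holds for each block of a hyperedge whose factors are all monochromatic. Let $S$ consist of the hyperedges that have a non-monochromatic factor or attain their largest block color in one of the first $d$ blocks.

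This set is $d$-selecting. Indeed, for $x\in X$, let $i$ be a block of largest color. If $\pi(i)\le d$, a hyperedge through $\pi x$ either has a non-monochromatic factor or has the block colors of $\pi x$, so it is in $S$.

Two given blocks of a random hyperedge are monochromatic with equal colors with probability at most $(4/5)^n$. A unique largest color is equally likely to be in any block. Thus

$$\mathrm{OPT}\le w(S)\le d/t+t^2(4/5)^n+nt\delta.\tag{4}$$

For the NO case, note that the product of a $\delta_1$-dispersing and a $\delta_2$-dispersing hypergraph is $(\delta_1+\delta_2)$-dispersing. To see this, take a set of vertices and a set of hyperedges, both of measure above $\delta_1+\delta_2$. In each set, the first coordinates whose fibers have measure above $\delta_2$ have measure above $\delta_1$. So two such first coordinates are incident, and their fibers contain an incident pair as well.

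Our hypergraph is therefore $nt\delta$-dispersing. If $w(S)<1-nt\delta$, the points freed by $S$ have density at most $nt\delta$, because every hyperedge outside $S$ misses them. By Lemma 2 and a union bound, $S$ has loss at least $\sigma(1-t!\,nt\delta)$, which exceeds $\varepsilon$ for small $\delta$.

An $(\alpha,\varepsilon)$-approximation thus returns weight at least $1-nt\delta$ in the NO case. By (4), it returns less in the YES case, for large $n$ and small $\delta$. ∎

*Remark 1.* For $\sigma=1$, good flows meet only on the fixed edges, so the instances have bottlenecks in the sense of [12], with $k=\omega-1$. The proof then shows that, under SSEH and P ≠ NP, the ratio $b(k+1)$ of [12] cannot be improved for any fixed $\varepsilon<1$. In the worst case, tolerating loss buys nothing in networks with bottlenecks.

*Proof of Theorem 3.* Let $r=1$ if $\omega=1$, and $r=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ otherwise. Take $t,d$ from Lemma 2 for $\sigma=1/r$. Then

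$$(1-r\varepsilon)\frac td\ge\frac b2\Big(1+\frac{\omega-1}{4\varepsilon}\Big)>\frac\rho8.\tag{5}$$

Let $\delta$ be a small rational, and take $n_0,d_0,\tau$ from Theorem 1. Choose $D$ so that $D$ independent trials of success probability $\delta$ have at least $n_0$ successes with probability at least $1-\delta$. Take a unique game with $\eta$ so small that $D^2(d_0/\tau)^2\eta\le\delta$.

Let $X=U\times[t]^L$ and $\pi(u,z)=(u,\pi\circ z)$. To sample a hyperedge, draw a uniform $q\in Q$, independent neighbors $u_1,\dots,u_D$ of $q$, and $y,I$ as in Theorem 1. The hyperedge consists of all the points $(u_j,z)$ such that $z\circ\psi_{qu_j}$ agrees with $y$ outside $I$. Apply Lemma 2.

In the YES case, let $\Lambda$ satisfy a $1-\eta$ fraction of the edges. Let $S$ consist of the hyperedges for which some edge $qu_j$ is violated, or $\Lambda(q)\in I$, or $y(\Lambda(q))\le d$. For $x=(u,z)$, put $i=z(\Lambda(u))$. A hyperedge through $\pi x$ that meets neither of the first two conditions has $y(\Lambda(q))=\pi(i)$. So $S$ is $d$-selecting, and $\mathrm{OPT}\le d/t+2\delta$.

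In the NO case, let $S$ have loss at most $\varepsilon$. Let $f_u(z)$ indicate that $S$ frees $(u,z)$. Call $u$ *active* if $\mathbb Ef_u\ge\delta$, and let $a$ be the fraction of active vertices in $U$. Lemma 2 gives $\varepsilon\ge(1-a-t!\,\delta)/r$, that is,

$$a\ge1-r\varepsilon-t!\,\delta.$$

At least an $a-\delta$ fraction of the vertices $q$ have at least a $\delta$ fraction of active neighbors. So, with probability at least $a-2\delta$, at least $n_0$ of $u_1,\dots,u_D$ are active.

Let $C(u)$ be the set of coordinates with degree-$d_0$ influence above $\tau$ on $f_u$, so $|C(u)|\le d_0/\tau$. Say that neighbors $u,u'$ of $q$ *clash* if $\psi_{qu}^{-1}(C(u))$ meets $\psi_{qu'}^{-1}(C(u'))$.

Label each $u$ by a random element of $C(u)$. Label each $q$ by a random element of $\psi_{qu'}^{-1}(C(u'))$, for a random neighbor $u'$. Use any label when the set is empty. In expectation, the satisfied fraction is at least $(\tau/d_0)^2$ times the probability that two random neighbors of a random $q$ clash. Hence some two of $u_1,\dots,u_D$ clash with probability at most $D^2(d_0/\tau)^2\eta\le\delta$.

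When there are $n_0$ active neighbors and no clash, Theorem 1 applies to their functions $z\mapsto f_{u_j}(z\circ\psi_{qu_j}^{-1})$. With probability at least $1-\delta$, the hyperedge then contains a freed point, and so belongs to $S$. Consequently,

$$w(S)\ge a-4\delta\ge1-r\varepsilon-(t!+4)\delta.$$

By (5), a $(\rho/8,\varepsilon)$-approximation distinguishes the two cases when $\delta$ is small. ∎

In these instances, a good flow meets at most $\omega$ others. So, under the assumptions of Theorem 3, the order $bk/\varepsilon$ is also optimal in terms of $k$, for every $k\ge2$.

## 4 Approximation

Algorithm 1 enlarges a set $S$ until its loss is small enough. As long as the loss exceeds $\varepsilon$, it needs a $\rho$-effective function that vanishes on $S$. We obtain one from the dual of (2).

---

**ALGORITHM 1:** NearFilter$(\text{instance},\varepsilon)$

1. Compute $T$. Set $S\leftarrow\emptyset$ and $w'\leftarrow w$.
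2. **While** $T(S)<(1-\varepsilon)T$:
   - (a) **If** $\omega=2$, take $w_1$ from Lemma 5 with $r=\lceil1/\varepsilon\rceil$. **Else**, take $w_1$ from Lemma 4.
   - (b) Set $\lambda\leftarrow\min\{w'(f)/w_1(f):w_1(f)>0\}$ and $w'\leftarrow w'-\lambda w_1$.
   - (c) Add to $S$ every bad flow $f$ with $w'(f)=0$.
3. **Return** $S$.

---

The first weight function works in every network. It uses dual prices to divide each good flow among its edges, and credits a bad flow with the most that its edges could gain.

**Lemma 4.** *Given $S\subseteq BF$, we can compute in polynomial time a function $w_1\ge0$ that vanishes on $S$ and satisfies*

$$w_1(BF)\le b\,(\omega T-T(S)),\qquad w_1(S')\ge T(S')-T(S)\quad\text{for all }S'\subseteq BF.$$

*Proof.* Consider only the edges that carry good flows. Let $x$ be optimal for (2), and let $y\ge0$ be optimal for its dual. Then

$$y(g)\triangleq\sum_{e\in P(g)}y_e\ge1\ \text{ for all }g,\qquad\sum_ey_ec_S(e)=T(S).$$

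Let $u_g=\min_{e\in P(g)}c(e)$, which bounds the value of $g$ in every allocation. The values $u_g/\omega$ respect the full capacities, so $\sum_gu_g\le\omega T$. Define the *surplus* of an edge by

$$s_e\triangleq y_e\Big(\sum_{g\in GF(e)}\frac{u_g}{y(g)}-c_S(e)\Big).$$

Surpluses are nonnegative. Indeed, by complementary slackness, $y_e>0$ implies that $e$ is saturated, and $x_g>0$ implies $y(g)=1$. So if $y_e>0$, then

$$c_S(e)=\sum_{g\in GF(e)}\frac{x_g}{y(g)}\le\sum_{g\in GF(e)}\frac{u_g}{y(g)}.$$

Let $w_1(f)=\sum_{e\in P(f)}s_e$ for $f\notin S$, and $w_1(f)=0$ for $f\in S$. Each edge carries at most $b$ bad flows, so

$$w_1(BF)\le b\sum_es_e=b\Big(\sum_gu_g-T(S)\Big)\le b\,(\omega T-T(S)).$$

Now let $x'$ be an optimal allocation for $S'$. We have

$$T(S')=\sum_ey_e\sum_{g\in GF(e)}\frac{x'_g}{y(g)}.$$

If no flow of $S'\setminus S$ uses $e$, then $c_{S'}(e)\le c_S(e)$. Since $y(g)\ge1$, the term of $e$ is then at most $y_ec_S(e)$. For any other edge, $x'_g\le u_g$ bounds the term by $y_ec_S(e)+s_e$, and $s_e$ is counted in $w_1(S')$. Summing gives $T(S')\le T(S)+w_1(S')$. ∎

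When good flows meet only in pairs, a large loss is always witnessed by a few edges. This is the source of the staircase in (1).

**Lemma 5.** *Let $\omega=2$, and let $T(S)<(1-1/r)T$ for a positive integer $r$. We can find, in time polynomial in $r$ and the input, a set $Y$ of at most $r$ edges that carry good flows, such that every feasible $S^*$ has a flow in $S^*\setminus S$ that uses an edge of $Y$. Consequently, the indicator $w_1$ of the bad flows outside $S$ that use $Y$ is $br$-effective.*

*Proof.* Replace each good flow $g$ by two copies $g^+,g^-$. An edge carrying $g$ and $h$ yields two constraints, on $\{g^+,h^-\}$ and on $\{g^-,h^+\}$. An edge carrying only $g$ yields constraints on $\{g^+\}$ and on $\{g^-\}$. Each constraint inherits the capacity of its edge. Copying and averaging allocations shows that this doubles the value of (2).

The new constraint matrix is totally unimodular, because the pairs form a bipartite graph. Hence the dual has an optimal 0/1 solution, computable in polynomial time. This is a set of constraints that cover all the copies and have total capacity $2T(S)$.

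Assign each copy to one chosen constraint that covers it. We obtain a partition $\mathcal A$ of the copies into blocks of size at most 2. Every block $A$ lies in a constraint of an edge $e(A)$, and

$$\sum_{A\in\mathcal A}c_S(e(A))\le2T(S).$$

The same construction for the full capacities gives a partition $\mathcal B$ with $\sum_{B\in\mathcal B}c(e(B))\le2T$.

Take any feasible $S^*$ and an optimal allocation $x^*$ for it, copied to both signs. Its total is $2T$, and $x^*(B)\le c(e(B))$ for all $B$. Therefore

$$x^*(B)=c(e(B))\ \text{ for every }B\in\mathcal B,\qquad\sum_{B\in\mathcal B}c(e(B))=2T.\tag{6}$$

Join two blocks of $\mathcal A$ whenever a block of $\mathcal B$ meets both. This graph has degree at most 2, so it consists of paths and cycles. Form a list of *windows* as follows.

- For a path $A_1,\dots,A_\ell$, take $\{A_j:1\le j\le\ell,\ i\le j<i+r\}$ for $i=2-r,\dots,\ell$.
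- For a cycle with more than $r$ blocks, take every set of $r$ consecutive blocks.
- For any other cycle, take the whole cycle $r$ times.

For a window $W$, let $W^\circ$ be the set of blocks of $\mathcal B$ contained in $\bigcup W$. Every block of $\mathcal A$ is in exactly $r$ windows, and every block of $\mathcal B$ is in $W^\circ$ for at least $r-1$ windows. Since $rT(S)<(r-1)T$, some window satisfies

$$\sum_{A\in W}c_S(e(A))<\sum_{B\in W^\circ}c(e(B)).$$

We find such a window by inspection, independently of $S^*$. By (6), the right side is at most $\sum_{A\in W}x^*(A)\le\sum_{A\in W}c_{S^*}(e(A))$. So some edge $e$ of $Y\triangleq\{e(A):A\in W\}$ has $c_{S^*}(e)>c_S(e)$, and a flow of $S^*\setminus S$ uses it. Finally, $w_1(S^*)\ge1$ and $w_1(BF)\le br$. ∎

The two lemmas give the guarantee.

**Theorem 4.** *For every BFF instance with parameters $b,\omega$ and every rational $0<\varepsilon<1$, Algorithm 1 returns a set of loss at most $\varepsilon$ and weight at most $\rho\cdot\mathrm{OPT}$.*

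*Proof.* Inside the loop, $T-T(S)>\varepsilon T$. If $\omega=2$, then $1/r\le\varepsilon$, so Lemma 5 applies and $w_1$ is $\rho$-effective. Otherwise, Lemma 4 gives $w_1(S^*)\ge T-T(S)>0$ for every feasible $S^*$, and

$$\frac{w_1(BF)}{w_1(S^*)}\le b\,\frac{\omega T-T(S)}{T-T(S)}=b\Big(1+\frac{(\omega-1)T}{T-T(S)}\Big)\le\rho.$$

In both cases $w_1$ is nonzero and vanishes on $S$, so each iteration adds a new flow to $S$. The loop therefore ends, and then the loss is at most $\varepsilon$. Throughout, $w'\ge0$ and $w'(S)=0$, so Observation 1 bounds the weight. ∎

*Remark 2.* There are at most $|BF|$ iterations, each solving a constant number of linear programs that depend only on the instance and on $S$. The multipliers $\lambda$ solve a triangular linear system whose coefficients are values of the functions $w_1$, so they have polynomial length. The running time is polynomial in the input size and $1/\varepsilon$, even when $b$ and $\omega$ are unbounded.

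The chain from the introduction shows, without any complexity assumption, that the algorithm can reach its bound.

*Example 2.* Take Example 1 with $r=\lceil1/\varepsilon\rceil-1$ and unit weights, so $b=1$ and $\omega=2$. The empty set has loss $1/r>\varepsilon$. Every single bad flow is feasible, so the function of Lemma 5 equals 1 on all of them. The algorithm filters all $\lceil1/\varepsilon\rceil$ bad flows, while $\mathrm{OPT}=1$.

Lemma 4 does not depend on $\varepsilon$, and this has a consequence for full restoration. Suppose that flows are filtered one at a time, and that filtering $f$ takes $w(f)$ units of time. An order $f_1,f_2,\dots$ then loses the amount of traffic

$$\sum_iw(f_i)\,\big(T-T(\{f_1,\dots,f_{i-1}\})\big).$$

**Corollary 1.** *In every network, we can find in polynomial time an order that restores the full throughput and loses at most $b\omega\cdot T\cdot\mathrm{OPT}$ traffic.*

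*Proof.* Run Algorithm 1 with $\varepsilon=0$, always using Lemma 4, and list the flows as they enter $S$. Let iteration $j$ start from $S_j$ and subtract $\lambda_jw_j$. The weight of a listed flow $f$ is $\sum_j\lambda_jw_j(f)$, and $w_j(f)>0$ implies that all of $S_j$ precedes $f$. For an optimal $S^*$, the lost traffic is therefore at most

$$\sum_j\lambda_j\,w_j(BF)\,(T-T(S_j))\le b\omega T\sum_j\lambda_jw_j(S^*)\le b\omega T\cdot\mathrm{OPT}.\qquad∎$$

So the factor $b(k+1)$ of [12] keeps a meaning without bottlenecks. Our order loses no more traffic than a complete outage lasting $b(k+1)$ times the optimal recovery time.

## 5 Conclusion

Giving up an $\varepsilon$ fraction of the throughput makes the bottleneck assumption unnecessary. The ratio (1) is achievable in every network, and under SSEH and P ≠ NP it is the best possible for all fixed $b$, $\omega$ and $\varepsilon<1/2$.

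Two gaps remain. We have not determined the exact ratio for $\omega\ge3$ and $\varepsilon\ge1-1/(\omega-1)$. Also, under UGC alone our lower bound is off by a constant factor. The reason is that a unique game may be disconnected, which lets a solution repair part of the network for a proportional part of the price.

## References

1. Bansal, N., Khot, S.: Optimal long code test with one free bit. In: FOCS (2009)
2. Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted vertex cover problem. North-Holland Mathematics Studies 109, 27–45 (1985)
3. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: SODA (2000)
4. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: STOC (2014)
5. Eldan, R., Wigderson, A., Wu, P.: An optimal "It Ain't Over Till It's Over" theorem. arXiv:2208.03450 (2022)
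6. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC (2002)
7. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within 2−ε. J. Comput. Syst. Sci. 74(3), 335–349 (2008)
8. Kumar, A., Manokaran, R., Tulsiani, M., Vishnoi, N.K.: On LP-based approximability for strict CSPs. In: SODA (2011)
9. Manurangsi, P.: Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581 (2017)
10. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Ann. of Math. 171(1), 295–341 (2010)
11. OpenAI: Preprint on the Unique Games theorem. github.com/openai/math (2026)
12. Polevoy, G., Trajanovski, S., Grosso, P., de Laat, C.: Filtering undesirable flows in networks. In: COCOA. LNCS, vol. 10627, pp. 3–17 (2017)
13. Polevoy, G., Trajanovski, S., Grosso, P., de Laat, C.: Removing undesirable flows by edge deletion. In: COCOA. LNCS, vol. 11346, pp. 217–232 (2018)
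14. Raghavendra, P., Steurer, D.: Graph expansion and the Unique Games Conjecture. In: STOC (2010)
15. Raghavendra, P., Steurer, D., Tulsiani, M.: Reductions between expansion problems. In: CCC (2012)
16. Skutella, M.: Approximation algorithms for the discrete time-cost tradeoff problem. Math. Oper. Res. 23(4), 909–929 (1998)
17. Svensson, O.: Hardness of vertex deletion and project scheduling. arXiv:1206.3408 (2012)
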